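# The Cost of One Move in Greedy Equivalence Search with Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy PAG Search (GPS) [Claassen and Bucur, 2022] moves between Markov equivalence classes of maximal ancestral graphs (MAGs) by changing one edge or one 'triple with order'. A move can give order to further triples, each of which must then be declared a collider or a noncollider. We ask how hard it is to make these declarations so that a MAG results, and show that deciding whether it can be done at all is NP-complete. For $n$ nodes and maximum degree $d$, all resulting classes can nevertheless be listed in time $2^{O(d^2)}n^{O(1)}$. The exponent is optimal: one move can lead to $2^{\Omega(d^2)}$ classes, and under the Exponential Time Hypothesis time $2^{o(d^2)}n^{O(1)}$ does not suffice to tell whether there is one. The upper bound relies on remembering the higher order triples of the current class. Deciding whether a skeleton and a list of *v*-structures belong to some MAG is polynomial for $d\le 3$, but NP-complete for $d=4$.

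## 1 INTRODUCTION

Score-based causal discovery searches a space of graphs for the one that best explains the data. Since many graphs encode the same independence model, it is attractive to let the search move between equivalence classes. For directed acyclic graphs (DAGs), Greedy Equivalence Search [Chickering, 2002] does so with well-behaved moves. Any missing edge can be inserted, and at maximum degree $d$ there are at most $2^{d+1}$ ways to do it. One can also check in polynomial time whether a proposed skeleton with *v*-structures belongs to a DAG [Dor and Tarsi, 1992].

With latent confounders, DAGs give way to MAGs [Richardson and Spirtes, 2002], and an equivalence class also depends on certain shielded triples [Ali et al., 2009]. Claassen and Bucur [2022] generate these 'triples with order' by a simple recursion, and base the four operators of GPS on it. They note that an operator may create new triples with order whose type is undetermined. They suggest either making these noncolliders by default or trying both types, and checking validity afterwards.

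The default can reject a feasible move (section 3.1), while trying both types is exponential in the number of new triples. This raises the question of this article: *what does it cost to find out where one move can lead?*

### Towards complete neighbourhoods for MAGs

The closest algorithmic work is by Hu and Evans [2024], whose search is similar to GPS. They obtain a polynomial running time by restricting the degree, the head size and the number of discriminating paths. We show that for generating the neighbours in GPS a bound on the degree is enough, and we determine the optimal dependence on that bound.

The closest hardness result is by Wang and Zhou [2026]. They prove that it is NP-hard to decide whether a given equivalence class has a member with two prescribed arrowheads. There the class is known, and the difficulty comes from background knowledge. In our problem there is no background knowledge, and the class itself is sought. The difficulty comes from maximality: every move in our reductions can be realized by an ancestral graph.

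Section 2 collects the results we rely on. Section 3 gives the listing algorithm, and section 4 the matching lower bound. Section 5 treats the case where only the *v*-structures are known. Proofs are in Appendix A.

## 2 NOTATION AND TERMINOLOGY

A *mixed graph* has at most one edge between any two nodes, which is directed ($\to$), bi-directed ($\leftrightarrow$) or undirected. Nodes joined by $\leftrightarrow$ are *spouses*. We write $a \ast\!\!\to b$ for an edge with an arrowhead at $b$, and $\mathrm{An}(Z)$ for $Z$ together with its ancestors. Throughout, $n$ is the number of nodes and $d$ the maximum degree.

A *triple* is a path $\langle a,b,c\rangle$, identified with its reversal. Its *type* is collider if both edges have an arrowhead at $b$, and noncollider otherwise. It is *unshielded* if $a$ and $c$ are nonadjacent, and a *v-structure* if it is also a collider. The *pattern* of a graph is its skeleton together with the types of its unshielded triples.

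A mixed graph is *ancestral* if

- **(A1)** $a \ast\!\!\to b$ implies that $b$ is not an ancestor of $a$, and
- **(A2)** no node has both an arrowhead and an undirected edge.

It is a MAG if, in addition, any two nonadjacent nodes can be *m*-separated. A path is *inducing* if each interior node is a collider on it and an ancestor of an endpoint. We call an inducing path with nonadjacent endpoints *forbidden*.

**Lemma 1** [Richardson and Spirtes, 2002] *An ancestral graph is a MAG if and only if it has no forbidden path, and this can be tested in polynomial time. On a forbidden path $\langle x,v_1,\dots,v_k,y\rangle$ all edges are bi-directed, $k\ge2$, $v_1\in \mathrm{An}(y)$ and $v_k\in\mathrm{An}(x)$.*

So each endpoint of a forbidden path has a parent, and has a spouse that is a proper ancestor of the other endpoint. This is how we will verify maximality.

**Definition 1** [Claassen and Bucur, 2022] *The* triples with order *of a MAG form the smallest set that contains the unshielded triples and is closed under the following rule. If it contains a collider $\langle q,a,b\rangle$ and a noncollider $\langle q,a,c\rangle$, and $b$ is adjacent to $c$, then it contains $\langle a,b,c\rangle$.*

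A *derivation* of a triple is a sequence of triples ending in it, each unshielded or obtained from two earlier ones by the rule. The *MEC* $\mathcal M(\mathcal G)$ consists of the skeleton and the triples with order, with their types. It can be computed in polynomial time.

**Lemma 2** [Claassen and Bucur, 2022] *Two MAGs are Markov equivalent if and only if they have the same MEC.*

A path $\langle x,q_1,\dots,q_p,b,c\rangle$ with $p\ge1$ is *discriminating* if $x$ and $c$ are nonadjacent and each $q_i$ is a collider on it and a parent of $c$. The orientation rules $\mathcal R0$–$\mathcal R10$ of Zhang [2008], followed by the construction in Theorem 2 of that paper, give the following.

**Lemma 3** [Zhang, 2008] *There is a polynomial-time procedure* Orient *that takes the skeleton of an unknown MAG $\mathcal H$ and returns a MAG Markov equivalent to $\mathcal H$. It asks only for the types in $\mathcal H$ of unshielded triples and of final triples of discriminating paths of $\mathcal H$.*

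Finally, 3-colouring a graph with $\nu$ vertices and maximum degree four is NP-complete [Garey et al., 1976]. Under the Exponential Time Hypothesis (ETH) it cannot be done in time $2^{o(\nu)}$ [Impagliazzo et al., 2001, Cygan et al., 2017].

## 3 RESOLVING A MOVE

### 3.1 MOVES AND THEIR OUTCOMES

A *move* is one application of a GPS operator. **AddEdge** and **DeleteEdge** change one adjacency. **MakeCollider** and **MakeNoncollider** change the type of one triple with order, $\tau$. Let $W$ be the set of two or three nodes named by the move.

**Definition 2** *The class of a MAG $\mathcal G'$ is an* outcome *of a move on $\mathcal G$ if*

1. *$\mathcal G'$ has the skeleton that the move prescribes;*
2. *if the move names a triple $\tau$, then $\tau$ has order in $\mathcal G'$ and has changed type;*
3. *every other triple with order in both $\mathcal G$ and $\mathcal G'$ has the same type in both.*

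By Lemma 2 this depends only on the two classes.

GPS implements a move by editing edge marks, which may also overwrite other triples at the edited node. To cover such side effects we prove the upper bound for a wider notion. Call a triple *remote* if its middle node and at least one of its ends lie outside $W$. A *loose outcome* need only satisfy condition 1, and condition 3 for remote triples. Every outcome is a loose outcome. The moves in our lower bounds have no side effects.

**Example.** Consider the MAG with edges

$$s\to x,\quad s\to t,\quad s\to y,\quad t\to y,\quad t\leftrightarrow u\leftrightarrow y,\quad w\to u\to x.$$

After MakeCollider$(x,s,t)$, the pattern forces $x\leftrightarrow s\leftrightarrow t\leftrightarrow u\leftrightarrow y$, as well as $s\to y$ and $u\to x$. The triple $\langle s,t,y\rangle$ now has order. The default makes it a noncollider, so $t\to y$, and the bi-directed path from $x$ to $y$ is forbidden. Choosing $t\leftrightarrow y$ gives a MAG. So the move has an outcome, which the default misses.

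### 3.2 ALL CHOICES ARE LOCAL

The recursion in Definition 1 has no built-in limit on how far it reaches. However, an arrowhead that is decided by a discriminating path can always be derived on that path itself.

**Lemma 4** *Let $\langle x,q_1,\dots,q_p,b,c\rangle$ be a discriminating path in a MAG, with $b$ a collider on it. Then some collider $\langle a,b,c\rangle$ has a derivation whose triples use only nodes of the path and have their middle nodes in $\{q_1,\dots,q_p,b\}$.*

The proof adapts an argument of Ali et al. [2009] and uses the minimal collider paths of Zhao et al. [2005]. What matters here is that all these middle nodes are adjacent to $c$. If $c$ is neither in $W$ nor adjacent to it, the derivation consists of remote triples, and the move cannot have changed it.

### 3.3 LISTING THE OUTCOMES

It is therefore enough to guess the marks near $W$. Let $\mathfrak T^\circ(\mathcal G)$ be the set of triples with a derivation in $\mathcal G$ made up of remote triples only.

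**Algorithm 1** Move-to-MECs

> **Input:** MAG $\mathcal G$; a move with nodes $W$ and prescribed skeleton $\mathcal S'$
> **Output:** all loose outcomes
>
> Let $U$ be $W$ together with its neighbours in $\mathcal G$, and let $F$ be the set of edges of $\mathcal S'$ with an end in $U$.
>
> **For all** assignments $\varphi$ of marks to the edges in $F$:
>
> 1. Run *Orient* on $\mathcal S'$, answering its questions as follows.
>    - Unshielded $\langle a,b,c\rangle$: use $\varphi$ if $b\in U$, and $\mathcal G$ otherwise.
>    - Discriminating path ending in $b,c$, with $c\in U$: answer 'collider' iff $\varphi$ has $c \ast\!\!\to b$.
>    - The same with $c\notin U$: answer 'collider' iff $\mathfrak T^\circ(\mathcal G)$ contains a collider $\langle a,b,c\rangle$ for some $a$.
> 2. Skip $\varphi$ if the run fails or exceeds its time bound.
> 3. If the result is a MAG whose class is a loose outcome, record its MEC.

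**Theorem 1** *Any move has at most $4^{3d(d+1)+1}$ loose outcomes, and Algorithm 1 lists them in time $2^{O(d^2)}n^{O(1)}$.*

Checking Definition 2 selects the outcomes. There are $O(n^3)$ moves, so the complete neighbourhood of a class can be generated within the same bound. This is polynomial whenever $d=O(\sqrt{\log n})$.

## 4 A MATCHING LOWER BOUND

### 4.1 FROM MAXIMALITY TO CONSTRAINTS

A *test* on a mixed graph $\mathcal B$ is a tuple $\theta=(\alpha,\omega,Z)$, where $Z$ is a set of nodes containing the two distinct *terminals* $\alpha$ and $\omega$. The graph *passes* the test if no bi-directed path inside $\mathrm{An}(Z)$ joins $\alpha$ to $\omega$. Given a list of tests, a node is *tested* if it lies in one of the sets $Z$.

**Definition 3** *For a list of tests, $\mathcal B^+$ extends $\mathcal B$ as follows.*

- *For each test $\theta$, add four nodes $P,P_0,Q,Q_0$ with edges*
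$$P\leftrightarrow P_0\leftrightarrow\alpha,\qquad \omega\leftrightarrow Q_0\leftrightarrow Q,\qquad P_0\to Q,\qquad Q_0\to P.$$
- *For each test $\theta$ and each $z$ in its set $Z$, add two nodes $f_{z,\theta}\to g_{z,\theta}$.*
- *For each tested $z$, join the nodes $f_{z,\cdot}$ into a directed path that starts at $z$.*
- *For each $\theta$, join the nodes $g_{\cdot,\theta}$ into a directed path that ends at its node $P$.*

The $f$ and $g$ nodes make $Z$ ancestral to $P$ while keeping degrees low. New nodes have degree at most three, and no new edge lies in a triangle. A tested node gains one edge, plus one for each test of which it is a terminal.

A *variant* of $\mathcal B$ is an ancestral graph with the same pattern as $\mathcal B$ and the same marks at all terminals.

**Lemma 5** *Let $\mathcal B$ be ancestral, with an arrowhead at every terminal.*

*(a) $\mathcal B^+$ is ancestral. It is a MAG if and only if $\mathcal B$ is a MAG that passes all tests.*

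*(b) Suppose every tested node that is not a terminal is the middle of a v-structure of $\mathcal B$. Then the ancestral graphs with the pattern of $\mathcal B^+$ are exactly the graphs $\mathcal C^+$ with $\mathcal C$ a variant of $\mathcal B$.*

### 4.2 ONE COLLIDER, MANY CHOICES

Fix $m\ge1$. A *half* has nodes $r$, $t_{i,k}$ and $y_j$, for $1\le i,j\le m$ and $1\le k\le4$. For all $i$ and $j$ it has the edges

- $r\leftrightarrow t_{i,1}\leftrightarrow t_{i,2}\leftrightarrow t_{i,3}\leftrightarrow t_{i,4}$;
- $r\to y_j$, $\ t_{i,1}\to y_j$, $\ t_{i,2}\to y_j$ and $t_{i,3}\leftrightarrow y_j$;
- $y_j\leftrightarrow y_{j'}$ for $j'\neq j$.

Take two halves, the second written with bars, and a node $s$ that is a parent of every $y_j$ and $\bar y_j$. Adding $\bar r\leftarrow s\to r$ gives $\mathcal B_0$. Adding $\bar r\leftrightarrow s\leftrightarrow r$ instead gives $\mathcal B_1$. The move is MakeCollider on $\tau=\langle\bar r,s,r\rangle$.

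After the move, discriminating paths run from $\bar r$ along every chain $i$ to every $y_j$. For each pair $(i,j)$ we must choose the first node of the chain to be a spouse of $y_j$. This gives a *table* $\lambda\in\{1,2,3\}^{m\times m}$, and the other half gives a table $\bar\lambda$.

A *conflict* is a condition '$\lambda(i,j)=k$ and $\bar\lambda(i',j')=k'$' that is to be avoided. We represent it by the test

$$\big(y_j,\ \bar y_{j'},\ \{r,\ t_{i,k},\ y_j,\ \bar r,\ \bar t_{i',k'},\ \bar y_{j'}\}\big).$$

**Lemma 6** *For any list of conflicts, $\mathcal B_0^+$ is a MAG in which only unshielded triples have order. MakeCollider$(\tau)$ on $\mathcal B_0^+$ has an outcome if and only if some pair of tables avoids all conflicts.*

So degree $O(m)$ is enough to store $2m^2$ three-valued variables, and maximality imposes constraints between them.

**Theorem 2**

*(a) For every $m$ there is a MAG with $10m+3$ nodes and maximum degree $4m+1$ on which one MakeCollider move has at least $9^{m^2}$ outcomes.*

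*(b) Deciding whether a MakeCollider move has an outcome is NP-complete. Under ETH it cannot be done in time $2^{o(d^2)}n^{O(1)}$. The same holds for AddEdge. All this remains true if only unshielded triples have order in the current MAG.*

The MAGs constructed in the proof have no undirected edges, so excluding selection bias does not help.

### 4.3 THE GREEDY STEP

A search need not resolve moves that would score badly. However, a very simple covariance matrix already makes the hard move the decisive one. We use the Gaussian BIC score of GPS: twice the maximized log-likelihood minus $(2n+e)\log N$, for $e$ edges and $N$ samples.

**Corollary 7** *Given a class, a sample covariance matrix and a sample size, it is NP-hard to find a highest scoring class among the outcomes of all moves.*

## 5 STARTING FROM THE V-STRUCTURES ALONE

One might try to simplify GPS by storing only the pattern, and choosing the higher order triples afresh after each move. This leads to the MAG version of the problem of Dor and Tarsi [1992]: does a given pattern $\Pi$ belong to any MAG?

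Begin with circle marks on the skeleton, and insert the arrowheads of the *v*-structures. Then apply the following rules of Zhang [2008] until nothing changes.

- $\mathcal R1$: if $a\ast\!\!\to b$ and $\langle a,b,c\rangle$ is an unshielded noncollider, orient $b\to c$.
- $\mathcal R2$: if $a\to b\ast\!\!\to c$ or $a\ast\!\!\to b\to c$, and $a$ is adjacent to $c$, orient $a\ast\!\!\to c$.
- $\mathcal R3$: if $\langle w,b,w'\rangle$ is a *v*-structure, $\langle w,a,w'\rangle$ is a noncollider, and $a$ is adjacent to $b$, orient $a\ast\!\!\to b$.

Call the result $\mathcal P$. A *circle component* is a connected component of the graph formed by the edges with two circles. Construct $\mathcal G^*$ from $\mathcal P$ as follows.

1. Turn each edge $\circ\!\!\to$ into $\to$.
2. Make a circle component undirected if none of its nodes has an arrowhead.
3. Orient every other circle component as a DAG without *v*-structures. This is possible, in polynomial time, exactly when the component is chordal.

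**Lemma 8** *If some ancestral graph has pattern $\Pi$, then $\mathcal G^*$ exists, is ancestral, and has pattern $\Pi$.*

The construction and its proof follow the arrowhead completeness argument of Ali et al. [2005] and Zhang [2008]. That argument starts from a MAG and uses the discriminating path rule, so we give a proof that needs neither.

**Theorem 3** *Deciding whether a pattern belongs to*

*(a) an ancestral graph is polynomial;*

*(b) a MAG is polynomial for maximum degree at most three;*

*(c) a MAG is NP-complete for maximum degree four.*

Compare (c) with Theorem 1. At any fixed degree $d\ge4$, moves can be resolved in polynomial time from the lists that GPS stores, whereas recognizing a valid pattern from scratch is NP-complete.

## 6 CONCLUSION

Under ETH, resolving one move of GPS takes time $2^{\Theta(d^2)}$ up to polynomial factors. On graphs of bounded degree, complete neighbourhoods can be generated in polynomial time with no cap on discriminating paths. In general, unless P = NP, every polynomial-time rule for the new triples rejects some feasible moves.

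These are worst-case results, and Theorem 1 does not include the cost of scoring. The constants in the two exponents are far apart. Our lower bounds concern AddEdge and MakeCollider, and we do not know whether the other two operators are easier.

## References

R. A. Ali, T. S. Richardson, P. Spirtes, and J. Zhang. Towards characterizing Markov equivalence classes for directed acyclic graphs with latent variables. In *UAI*, 2005.

R. A. Ali, T. S. Richardson, and P. Spirtes. Markov equivalence for ancestral graphs. *Annals of Statistics*, 37(5B):2808–2837, 2009.

D. M. Chickering. Optimal structure identification with greedy search. *JMLR*, 3:507–554, 2002.

T. Claassen and I. G. Bucur. Greedy equivalence search in the presence of latent confounders. In *UAI*, 2022.

M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki, and A. Socała. Tight lower bounds on graph embedding problems. *Journal of the ACM*, 64(3), 2017.

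D. Dor and M. Tarsi. A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, UCLA, 1992.

M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3):237–267, 1976.

Z. Hu and R. J. Evans. A fast score-based search algorithm for maximal ancestral graphs using entropy. arXiv:2402.04777, 2024.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 63(4):512–530, 2001.

T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30(4):962–1030, 2002.

T.-Z. Wang and Z.-H. Zhou. Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables. arXiv:2612.24476, 2026.

J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172(16–17):1873–1896, 2008.

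H. Zhao, Z. Zheng, and B. Liu. On the Markov equivalence of maximal ancestral graphs. *Science in China Series A*, 48(4):548–562, 2005.

## A PROOFS

### Proof of Lemma 4

Consider the subsequences of the path that run from $x$ to $c$ and form a path whose interior nodes are all colliders. Take a shortest one, $\langle v_0,\dots,v_k\rangle$. Then $k\ge2$, and $v_{k-1}=b$ because each $q_i$ is a parent of $c$. By minimality every chord has a tail at an interior node. By (A2) it is directed out of that node.

Call $i\in\{1,\dots,k-1\}$ *bad* if $\langle v_{i-1},v_i,v_{i+1}\rangle$ has no derivation of the required kind. We show that no index is bad. The triple of a bad index $i$ is shielded. We call $i$ *forward* if $v_{i-1}\to v_{i+1}$, in which case $i-1>0$, and *backward* if $v_{i+1}\to v_{i-1}$.

Let $i$ be forward. Let $j<i-1$ be the largest index such that $j=0$ or $v_j$ is not a parent of $v_{i+1}$. A chord between $v_j$ and $v_{i+1}$ would have to be $v_{i+1}\to v_j$. Then $v_{j+1}\to v_{i+1}\to v_j$ would contradict (A1). So $\langle v_j,v_{j+1},v_{i+1}\rangle$ is an unshielded noncollider.

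If none of $j+1,\dots,i-1$ were bad, Definition 1 would give $\langle v_l,v_{l+1},v_{i+1}\rangle$ for $l=j+1,\dots,i-1$ in turn. All but the last of these are noncolliders, and the last is the triple of $i$. Hence there is a bad index below $i$. Moreover, if $l$ is the nearest one, then $v_l,\dots,v_{i-1}$ are parents of $v_{i+1}$. The mirror statement holds for backward indices.

If bad indices exist, the smallest is therefore backward and the largest is forward. So there are consecutive bad indices $l<i$ with $l$ backward and $i$ forward. Then $v_l,\dots,v_{i-1}$ are parents of $v_{i+1}$, and $v_{l+1},\dots,v_i$ are parents of $v_{l-1}$. The subpath from $v_{l-1}$ to $v_{i+1}$ is thus inducing, and by maximality its ends are joined by a chord.

If this chord is $v_{l-1}\to v_{i+1}$, then $v_i$ is an ancestor of $v_{i+1}$. If it is $v_{i+1}\to v_{l-1}$, then $v_l$ is an ancestor of $v_{l-1}$. Both contradict (A1). ■

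### Proof of Theorem 1

Let $\mathcal G'$ represent a loose outcome. Every pair of nodes in a remote triple includes a node outside $W$. So $\mathcal G$ and $\mathcal G'$ have the same remote triples, and the same ones are unshielded.

By induction on derivations, $\mathfrak T^\circ(\mathcal G)=\mathfrak T^\circ(\mathcal G')$, with equal types. Indeed, remote premises that have order in both graphs have the same types in both, so the rule applies in both.

Consider the pass in which $\varphi$ agrees with $\mathcal G'$. We check that every answer is true of $\mathcal G'$. For an unshielded triple with $b\in U$ this is immediate. If $b\notin U$, the triple avoids $W$ and keeps its type.

On a discriminating path $\langle x,q_1,\dots,q_p,b,c\rangle$ of $\mathcal G'$, the node $b$ is a collider exactly when $c\ast\!\!\to b$. This is because, given that arrowhead, $b\to q_p\to c$ would violate (A1). So the answer is correct when $c\in U$.

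Now let $c\notin U$. No node of the path other than $x$ can lie in $W$. If $b$ is a collider on the path, Lemma 4 gives a collider $\langle a,b,c\rangle$ in $\mathfrak T^\circ(\mathcal G')=\mathfrak T^\circ(\mathcal G)$. Conversely, such a collider implies $c\ast\!\!\to b$ in $\mathcal G'$.

By Lemma 3, this pass records $\mathcal M(\mathcal G')$. Every pass takes polynomial time and records at most one class, which has been verified. Finally, $|U|\le3(d+1)$ gives $|F|\le 3d(d+1)+1$, and there are $4^{|F|}$ passes. ■

### Proof of Lemma 5

**(a)** No directed edge leads from a new node to an old one, so ancestry among old nodes is unchanged. The new directed edges form no cycle. Each new bi-directed edge meets a node $P_0$ or $Q_0$. These have no parents, and their only proper descendants, $Q$ and $P$ respectively, are not their spouses. This gives (A1). Since the terminals already had arrowheads, (A2) holds too.

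By Lemma 1, the $f$ and $g$ nodes cannot lie on a forbidden path, as they have no spouses. The nodes $P_0$ and $Q_0$ cannot be endpoints, as they have no parents. If $P$ is an endpoint, then its only spouse $P_0$ is a proper ancestor of the other endpoint, which must be the node $Q$ of the same test. The same holds with $P$ and $Q$ exchanged.

The proper ancestors of $\{P,Q\}$ are $P_0$, $Q_0$, some $f$ and $g$ nodes, and $\mathrm{An}(Z)$. So a forbidden path from $P$ to $Q$ exists exactly when the test fails. Any other forbidden path has old endpoints, and hence only old nodes. Such paths are exactly the forbidden paths of $\mathcal B$.

**(b)** Let $\mathcal C$ be a variant. By (a), $\mathcal C^+$ is ancestral. The only unshielded triples that need checking consist of an old edge and a new edge. Either the new edge has a tail at the middle node, or the middle node is a terminal. In both cases the type is as in $\mathcal B^+$.

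Conversely, let $\mathcal H$ be ancestral with the pattern of $\mathcal B^+$. Suppose an edge has an arrowhead at $v$ in both graphs, and forms an unshielded triple with a second edge at $v$. Then the second edge has the same mark at $v$ in both graphs. If this mark is a tail, then by (A2) the edge is directed out of $v$ in both.

Every tested node, and each of $P,P_0,Q,Q_0$, is the middle of a *v*-structure of $\mathcal B^+$. As new edges lie in no triangle, their marks at these nodes agree in $\mathcal H$ and $\mathcal B^+$. The agreement propagates along the directed paths through the $f$ and $g$ nodes. At a terminal, the new arrowhead fixes all other marks. So $\mathcal H=\mathcal C^+$ for a variant $\mathcal C$. ■

### Proof of Lemma 6

We use the symmetry between the halves throughout.

*The starting graph.* In $\mathcal B_0$, every directed edge either leaves $s$, which has no arrowheads, or enters a childless node. So $\mathcal B_0$ is ancestral. Only $r$, $\bar r$ and the nodes $y_j,\bar y_j$ have parents. The spouses of $y_j$ are childless, and no spouse of $r$ is an ancestor of $\bar r$. So $\mathcal B_0$ is a MAG. No bi-directed path joins its halves, so it passes all tests, and $\mathcal B_0^+$ is a MAG by Lemma 5(a).

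A first application of the rule in Definition 1 requires an edge $a\to c$ in a triangle, and a node $q\ast\!\!\to a$ not adjacent to $c$. In $\mathcal B_0^+$ the only candidates for $a\to c$ have $a\in\{r,t_{i,1},t_{i,2}\}$ and $c=y_j$. But every node with an edge into such an $a$ is adjacent to $y_j$. So only unshielded triples have order.

The patterns of $\mathcal B_0^+$ and $\mathcal B_1^+$ differ only in $\tau$. The outcomes are therefore the classes of the MAGs with the pattern of $\mathcal B_1^+$. By Lemma 5, these MAGs are the graphs $\mathcal C^+$ in which $\mathcal C$ is a variant of $\mathcal B_1$, is a MAG, and passes all tests.

*From an outcome to tables.* In any variant $\mathcal C$, the *v*-structures force

$$\bar r\leftrightarrow s\leftrightarrow r\leftrightarrow t_{i,1}\leftrightarrow t_{i,2}\leftrightarrow t_{i,3}.$$

The *v*-structure $\langle t_{i,4},t_{i,3},y_j\rangle$ forces $y_j\ast\!\!\to t_{i,3}$, and the noncollider $\langle\bar r,s,y_j\rangle$ forces $s\to y_j$. Let $\lambda(i,j)$ be the least $k$ with $y_j\ast\!\!\to t_{i,k}$, and define $\bar\lambda$ likewise.

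Suppose a conflict holds, with $\lambda(i,j)=k$ and $\bar\lambda(i',j')=k'$. All marks at the terminals $y_j$ and $\bar y_{j'}$ are arrowheads, so $\mathcal C$ contains

$$y_j\leftrightarrow t_{i,k}\leftrightarrow\cdots\leftrightarrow t_{i,1}\leftrightarrow r\leftrightarrow s\leftrightarrow\bar r\leftrightarrow\bar t_{i',1}\leftrightarrow\cdots\leftrightarrow\bar t_{i',k'}\leftrightarrow\bar y_{j'}.$$

Each node on this path is in the set $Z$ of that test or is a parent of one of its terminals. So $\mathcal C$ fails the test. Hence the tables of an outcome avoid all conflicts.

*From tables to an outcome.* Given tables that avoid all conflicts, obtain $\mathcal C$ from $\mathcal B_1$ by making the edge between $t_{i,\lambda(i,j)}$ and $y_j$ bi-directed for all $i,j$. Do the same in the other half.

All neighbours of $t_{i,1}$ and $t_{i,2}$ other than $y_j$ are adjacent to $y_j$, so the pattern is unchanged. All directed edges end in the childless nodes $y_j,\bar y_j$, so $\mathcal C$ is ancestral, and hence a variant. A forbidden path would have to join some $y_j$ to some $\bar y_{j'}$. But no spouse of $y_j$ is a parent of $\bar y_{j'}$. So $\mathcal C$ is a MAG.

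Consider the test of a conflict, and assume by symmetry that $\lambda(i,j)\ne k$. The set $\mathrm{An}(Z)$ consists of $Z$ and the parents of the two terminals. So the only possible spouse of $y_j$ in it is $t_{i,k}$.

- If $k<3$, then $t_{i,k}$ is not a spouse of $y_j$.
- If $k=3$, then $t_{i,\lambda(i,j)}\notin\mathrm{An}(Z)$. Bi-directed paths from $y_j$ inside $\mathrm{An}(Z)$ then stay within $\{y_j,t_{i,3},t_{i,2}\}$.

In both cases the test is passed, so $\mathcal C^+$ represents an outcome. ■

### Proof of Theorem 2

**(a)** The graph $\mathcal B_0$ has $10m+3$ nodes and maximum degree $4m+1$. With no conflicts, each of the $9^{m^2}$ pairs of tables gives an outcome $\mathcal C$ as above.

In $\mathcal C$, the collider $\tau$ and the noncollider $\langle\bar r,s,y_j\rangle$ give order to the noncollider $\langle s,r,y_j\rangle$. Together with $\langle s,r,t_{i,1}\rangle$, this gives order to $\langle r,t_{i,1},y_j\rangle$, which is a collider exactly when $\lambda(i,j)=1$. If it is not, then $\langle t_{i,1},t_{i,2},y_j\rangle$ has order, and is a collider exactly when $\lambda(i,j)=2$. So different tables give different MECs.

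**(b)** Both problems are in NP, since maximality and Definition 2 can be checked in polynomial time.

*MakeCollider.* Let $\Gamma$ have $\nu$ vertices and maximum degree four. Put $m=\lceil\sqrt\nu\,\rceil$, and identify the vertices with distinct table positions. Impose the conflicts

- $\lambda(v)=k$ and $\bar\lambda(v)=k'$, for each vertex $v$ and all $k\ne k'$;
- $\lambda(v)=k$ and $\bar\lambda(w)=k$, for all adjacent $v,w$ and all $k$.

They can be avoided exactly when $\Gamma$ is 3-colourable. Each position of each table occurs in at most 18 conflicts, so each $y_j$ or $\bar y_j$ is a terminal of at most $18m$ tests. Thus $\mathcal B_0^+$ has $O(\nu)$ nodes and degree $O(\sqrt\nu)$. Lemma 6 gives NP-hardness, and an algorithm with running time $2^{o(d^2)}n^{O(1)}$ would decide 3-colourability in time $2^{o(\nu)}$.

*AddEdge.* Keep the halves and the tests. Replace $s$ by four nodes $h,\bar h,o,\bar o$, with edges

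$$r\leftrightarrow h\leftrightarrow\bar h\leftrightarrow\bar r,\qquad r\to o\to\bar h,\qquad \bar r\to\bar o\to h,\qquad h\leftrightarrow y_j,\qquad \bar h\leftrightarrow\bar y_j$$

for all $j$. Call this graph $\mathcal A$. The move is AddEdge$(r,\bar r)$ on $\mathcal A^+$.

Consider $\mathcal A$, with or without $r\leftrightarrow\bar r$, and with any pair of tables inserted as before. The only directed paths with more than one edge lead from $r$ to $\bar h$ and from $\bar r$ to $h$. Their ends are nonadjacent, so the graph is ancestral.

The nodes with both a parent and a spouse are $h$, $\bar h$ and the $y_j,\bar y_j$. A proper descendant of a spouse of $y_j$ is another node $y_{j'}$, which is adjacent to $y_j$. Also $h$ is adjacent to $\bar h$. So the graph is a MAG.

The nodes $h,\bar h$ lie in no set $\mathrm{An}(Z)$. Hence $\mathcal A$ passes all tests, and $\mathcal A^+$ is a MAG. Only unshielded triples have order in it, by the earlier argument, since $h$ is adjacent to every $y_j$ and the edges at $o,\bar o$ lie in no triangle. These triples remain unshielded after the move, as $r$ and $\bar r$ have no common neighbour.

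Given tables that avoid all conflicts, insert them and add $r\leftrightarrow\bar r$. The tests are passed exactly as in Lemma 6, so by Lemma 5 we obtain an outcome.

Conversely, let $\mathcal H$ represent an outcome. Without the new edge it is ancestral with the pattern of $\mathcal A^+$. By Lemma 5(b), $\mathcal H=\mathcal C^+$, where $\mathcal C$ is a variant of $\mathcal A$ with the new edge added. The pattern forces $h\ast\!\!\to r$ and $\bar r\to\bar o\to h$. So (A1) excludes $r\to\bar r$, symmetry excludes $\bar r\to r$, and (A2) excludes an undirected edge. Hence $r\leftrightarrow\bar r$.

By Lemma 5(a), $\mathcal C$ passes all tests. The argument of Lemma 6, with $s$ omitted from the path, now gives tables that avoid all conflicts. ■

### Proof of Corollary 7

Use the MakeCollider instance above, with any $N\ge\max(10,n+1)$. Let the sample covariance be that of $X_s=X_r+X_{\bar r}+\varepsilon$, where $\varepsilon$ and all variables other than $X_s$ are independent standard normals. The maximized log-likelihood of a model is a constant minus $N$ times the least Kullback–Leibler divergence from this distribution to the model.

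Suppose $\Gamma$ is 3-colourable. The outcome constructed above contains $\bar r\leftrightarrow s\leftrightarrow r$, so it fits perfectly. An outcome of AddEdge$(r,\bar r)$ has one more edge and therefore scores lower.

An outcome of any remaining move either lacks an edge of $\tau$, or has $\tau$ as an unshielded noncollider. It therefore entails that $s$ is independent of $r$ or of $\bar r$ given some set, or that $r$ and $\bar r$ are independent given a set containing $s$. The corresponding conditional mutual information in our distribution is $\frac12\log\frac32$, $\frac12\log2$ or $\frac12\log\frac43$. It is a lower bound on the divergence to any distribution with that independence.

Such an outcome thus loses at least $N\log\frac43$ in fit. It saves at most $\log N$ in penalty, which is less. So a highest scoring neighbour has $\tau$ as a *v*-structure. If $\Gamma$ is not 3-colourable, no neighbour does. ■

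### Proof of Lemma 8

Let $\mathcal G$ be ancestral with pattern $\Pi$. Rules $\mathcal R1$ and $\mathcal R2$ are sound by (A1) and (A2). For $\mathcal R3$, the alternative $b\to a$ would force $a\to w$ or $a\to w'$, contradicting (A1). So every arrowhead and tail of $\mathcal P$ occurs in $\mathcal G$. Tails in $\mathcal P$ occur only on directed edges.

**Claim.** *If $a\ast\!\!\to b$ in $\mathcal P$, and the edge between $b$ and $c$ has a circle at $b$, then $a\ast\!\!\to c$ in $\mathcal P$.*

The circle has two consequences. Every node with an edge into $b$ is adjacent to $c$, since otherwise the pattern or $\mathcal R1$ would have replaced the circle. Also, by $\mathcal R2$, no node $w$ has $c\ast\!\!\to w\to b$. We use induction on the time at which the arrowhead of $a\ast\!\!\to b$ was placed, distinguishing how it was placed.

- *By a v-structure $\langle a,b,w\rangle$.* Then $\langle a,c,w\rangle$ is a *v*-structure, since otherwise $\mathcal R3$ replaces the circle.
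- *By $\mathcal R1$, from $w\ast\!\!\to a$.* Then $a\to b$, so the mark at $a$ towards $c$ is not an arrowhead. If it is a tail, we are done. If it is a circle, induction gives $w\ast\!\!\to c$. The unshielded triple $\langle w,c,b\rangle$ must be a collider, since otherwise $\mathcal R1$ gives $c\to b$. So $a\to b\ast\!\!\to c$, and $\mathcal R2$ applies.
- *By $\mathcal R2$, from $a\to w\ast\!\!\to b$.* Induction gives $w\ast\!\!\to c$, and $\mathcal R2$ applies.
- *By $\mathcal R2$, from $a\ast\!\!\to w\to b$.* The mark at $w$ towards $c$ is not an arrowhead. If it is a tail, use $\mathcal R2$. If it is a circle, apply induction to $a\ast\!\!\to w$.
- *By $\mathcal R3$, from $\langle w,b,w'\rangle$.* As in the first case, $\langle w,c,w'\rangle$ is a *v*-structure. So $\mathcal R3$ gives $a\ast\!\!\to c$.

This proves the claim.

*Existence.* By the claim, all nodes of a circle component $K$ receive arrowheads from the same set of nodes. That set must be disjoint from $K$. So all edges within $K$ have two circles, and $K$ contains no *v*-structure.

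If the set is nonempty, then $\mathcal G$ has no undirected edge within $K$. Every subgraph of $\mathcal G$ induced by a nonempty subset of $K$ then has a childless node, whose neighbours in that subgraph form a clique. So $K$ is chordal, and $\mathcal G^*$ exists. It satisfies (A2) by construction.

*Pattern.* All *v*-structures of $\Pi$ occur in $\mathcal G^*$. An additional one cannot use an arrowhead of $\mathcal P$, by $\mathcal R1$. Nor can it lie within a circle component.

*Condition (A1).* Suppose $v_0\to\cdots\to v_k\ast\!\!\to v_0$ is a shortest violation in $\mathcal G^*$. A chord cannot be undirected, and any other chord gives a shorter violation. So the cycle is chordless. It does not lie within a circle component. If its closing edge is bi-directed, that edge is in $\mathcal P$. Otherwise the cycle is directed, and we may rotate it. In both cases we can assume $v_k\ast\!\!\to v_0$ in $\mathcal P$.

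If $k=2$, the claim or $\mathcal R2$ gives $v_2\ast\!\!\to v_1$, contradicting $v_1\to v_2$. If $k\ge3$, then $\mathcal R1$ orients $v_0\to\cdots\to v_k$ in $\mathcal P$. The violation then occurs in $\mathcal G$, a contradiction. ■

### Proof of Theorem 3

**(a)** Try to construct $\mathcal G^*$, and check the result. This is correct by Lemma 8.

**(b)** We may assume that the check in (a) succeeds. Call an edge $v\to y$ of $\mathcal G^*$ a *valve* if $v$ has two spouses $u,u'$ that are both adjacent to $y$. As $d\le3$, neither $v$ nor $y$ has any further neighbour. By (A1), $y$ is childless.

Let $\mathcal G^{**}$ result from making all valves bi-directed. Both ends of each valve are now childless, and only shielded triples have changed type. So $\mathcal G^{**}$ is ancestral with pattern $\Pi$. We show that a forbidden path $\pi$ of $\mathcal G^{**}$ is forbidden in every ancestral graph $\mathcal G$ with pattern $\Pi$. It then suffices to test $\mathcal G^{**}$ for maximality.

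Interior nodes of $\pi$ have children, so no edge of $\pi$ is a former valve. All its edges are therefore bi-directed in $\mathcal G^*$, hence in $\mathcal P$, and hence in $\mathcal G$.

Let $v$ be an interior node. Take a shortest directed path $v\to w_1\to\cdots\to w_l$ in $\mathcal G^{**}$ to an endpoint of $\pi$. By minimality, (A1) and (A2), it is chordless. Since $v\to w_1$ is not a valve, one of the two neighbours of $v$ on $\pi$ is not adjacent to $w_1$. So $\mathcal R1$ orients the whole directed path in $\mathcal P$, and $v$ is an ancestor of that endpoint in $\mathcal G$ too.

**(c)** Membership in NP is clear. We reduce from 3-SAT with three distinct variables per clause, and build a graph $\mathcal B$ with one test per clause.

For each variable $X$ occurring in the formula, take nodes $u_X\leftrightarrow b_X\leftrightarrow\bar u_X$. Make all three parents of two nonadjacent *literal nodes* $c_X$ and $c_{\neg X}$. Attach to $u_X$ a bi-directed path of new *rail nodes* $\ell_{X,j}$, one for each clause $j$ containing $X$. Attach to $\bar u_X$ another such path, with nodes $\bar\ell_{X,j}$.

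For a clause $j$ on variables $X_1,X_2,X_3$, add nodes $w_j,w'_j$ with

$$\bar\ell_{X_1,j}\leftrightarrow w_j\leftrightarrow\ell_{X_2,j},\qquad \bar\ell_{X_2,j}\leftrightarrow w'_j\leftrightarrow\ell_{X_3,j}.$$

Its test has terminals $\ell_{X_1,j}$ and $\bar\ell_{X_3,j}$. Its set $Z$ consists of $w_j$, $w'_j$, all rail nodes of the three variables, and the nodes of its three literals.

The nodes $u_X,b_X,\bar u_X$ have degree four and are not tested. A literal node has three neighbours in $\mathcal B$ and gains at most one. A rail node has at most two neighbours along its path, one edge to a node $w_j$, $w'_j$, $P_0$ or $Q_0$, and one edge to an $f$ node. So $\mathcal B^+$ has maximum degree four. The graph $\mathcal B$ is ancestral, its terminals have arrowheads, and its other tested nodes are middles of *v*-structures. So Lemma 5 applies.

In a variant, the *v*-structures and the marks at the terminals fix every bi-directed edge of $\mathcal B$. The noncolliders at $u_X$ and $\bar u_X$ then force both to be parents of both literal nodes. By $\mathcal R2$, the edges from $b_X$ to the literal nodes keep their arrowheads there. Since $\langle c_X,b_X,c_{\neg X}\rangle$ is an unshielded noncollider, at most one of these two edges is bi-directed.

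Conversely, every such choice is a variant, since all directed edges end in childless nodes and only shielded triples change type. It is also a MAG. Only literal nodes have parents, and the only possible spouse of $c_X$ or $c_{\neg X}$ is $b_X$. So a forbidden path would join $c_X$ to $c_{\neg X}$, and one of these has no spouse.

Call a literal *true* if its node is a spouse of the corresponding $b_X$. The variants then correspond to partial truth assignments. For the test of a clause, $\mathrm{An}(Z)$ consists of $Z$, the nodes $u_X,\bar u_X$ of its variables, and those of their nodes $b_X$ whose literal in the clause is not true. A bi-directed path inside this set joins the terminals exactly when all three nodes $b_X$ are present.

So the test is passed exactly when the clause has a true literal. By Lemma 5, the pattern of $\mathcal B^+$ belongs to a MAG if and only if the formula is satisfiable. ■
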